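# Polynomial Memory Suffices for Smoothed Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tracking guarantees for online nonconvex optimization usually require the global minimizer to move slowly and to lie in a well-conditioned basin. We show that, in a smoothed model, memory can replace both requirements. Take any analytic nonlinear program with $n$ variables, $p$ parameters and polynomially bounded data, and perturb its linear cost once by noise of size $\sigma$. With high probability, $\mathrm{poly}(n,1/\sigma)^p$ calls to a coarse global solver produce a memory from which the problem can be solved globally to $b$ digits in $\mathrm{poly}(n,1/\sigma,b)^p$ operations. The same memory serves every accuracy and every parameter value at which a global minimizer satisfies a quantitative constraint qualification. This includes values chosen by an adversary who knows the noise, and values at which the minimizer jumps or degenerates. The proof places all such minimizers in polynomially many patches, on each of which the problem is strongly convex in all but $O(p)$ variables. Two consequences are a polynomial bound on the number of optimal active sets and dynamic regret bounds that use a horizon-independent number of global solves. Without noise, the same statement would give a nonuniform polynomial algorithm for 3-SAT, already for $p=1$.**

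## I. Introduction

Real-time optimal power flow [2] and model predictive control [3] solve one optimization model repeatedly while its inputs change. When the model is nonconvex, each instance may be NP-hard. This paper asks how often that price must be paid.

We study the family of problems

$$
\underset{x\in\mathbb S(u)}{\text{minimize}}\quad F(x,u):=f(x,u)+\langle \xi,x\rangle,\qquad \mathbb S(u):=\{x\in[0,1]^n : h(x,u)=0\}, \tag{1}
$$

with optimal value $F^*(u)$. The parameter $u\in[0,1]^p$ changes from round to round. The small random vector $\xi$ is drawn once and models imprecision in the costs. Inequalities are included through slack variables, whose costs are also perturbed. When the feasible set is fixed and the action $x_t$ is chosen before $u_t$ is revealed, performance is measured by the *dynamic regret*

$$
\mathbf{Reg}^d_T:=\sum_{t=1}^T\big(F(x_t,u_t)-F^*(u_t)\big). \tag{2}
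$$

Mulvaney-Kemp, Park, Jin and Lavaei [1] observed that a single easy problem in a sequence can make all later problems tractable. They surround each global minimizer with a target set on which a proximal Polyak-Łojasiewicz (PL) inequality holds. They then assume *steadiness*: the minimizer moves by less than the inner radius of that set. Under these hypotheses, gradient descent with memory never loses the minimizer once it has found it. Both hypotheses can fail in (1) for every $\xi\in(-1,1)$, already when $n=p=1$. At $u=(1-\xi)/2$, the minimizer jumps if $f=-(x-\frac12)^2+(2u-1)x$, and the PL inequality fails if $f=(x-\frac12)^4+(2u-1)x$.

Other approaches also leave the question open. Oracle-based online learning calls a global solver in every round [4]. Approximate explicit control [5] and warm-start libraries [6] size their memory for a prescribed accuracy. Methods that learn optimal active sets [7], [8] rely on few such sets occurring, although even a one-parameter linear program can have exponentially many [9].

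Smoothed analysis gives polynomial bounds for linear programs [10], [11] and for discrete feasible sets [12]–[14]. These results, particularly [13] and [14], are the closest predecessors of this work. They count vertices or integer points, whereas the minimizers of (1) form a continuum with singularities. Genericity theorems for nonlinear programs [15], [16] are qualitative, and the smoothed bounds in [17] concern iterative methods on a single instance.

Our main result is that a polynomial number of global solves is enough for all time. Let $K$ bound the data, let $\delta$ be the failure probability, and put

$$
\Gamma:=\lceil n+K+1/\sigma+1/\delta\rceil .
$$

The first contribution is structural. With probability at least $1-\delta$, all regular global minimizers for all parameter values lie in $\Gamma^{O(p)}$ *target patches* of dimension $O(p)$ (Theorem 1). Regularity is a quantitative linear independence constraint qualification (LICQ), and it is automatic for box constraints. We do not assume uniqueness, strict complementarity, second-order sufficiency or steadiness.

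The second contribution is an online algorithm. It makes $\Gamma^{O(p)}$ calls to a global solver over an infinite horizon, and it solves each regular instance to $b$ digits in $(\Gamma b)^{O(p)}$ further operations (Theorem 2). Neither noise alone nor memory alone has this effect (Proposition 1). We are not aware of an earlier accuracy-independent polynomial bound for general nonconvex programs.

The proofs draw on several classical ideas. Lemma 1 is a quantitative form of the Anderson–Klee theorem on singularities of convex functions [18], proved by Aleksandrov's normal-mapping argument [19]. It plays the role of the isolating lemmas in [12], [14]. Lemma 2 uses the maximal-volume principle [20], and Lemma 5 is a Lyapunov–Schmidt reduction.

Section II develops the geometry of the global minimizers. Section III presents the algorithms, the regret bounds and the limits of the result. Section IV concludes.

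### A. Notations

We write $\|\cdot\|$ for the $\ell^\infty$-norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean norm. Balls are closed and Euclidean. For an index set $D$, the symbols $x_D$ and $A_D$ denote the coordinate projections of a vector $x$ and a set $A$.

Throughout, we set

$$
k:=20p,\qquad \eta:=\Gamma^{-C_0},
$$

where $C_0$ is a large absolute integer. The symbol $O^*(s)$ denotes a quantity of norm at most $\Gamma^C s$, where $C$ is an absolute constant *that does not depend on $C_0$*. Only finitely many such constants occur, and $C_0$ is chosen last. In particular, $O^*(\eta^{j+1})$ is smaller than any fixed fraction of $\eta^j$.

## II. Theoretical Results on the Global Minimizers

### A. Properties of the Problem Structure

Let $h$ have $m\le n$ components, where $m=0$ is allowed. Fix $K\ge2$ and $\sigma,\delta\in(0,1]$. Let $\Omega\subset\mathbb C^n$ be the set of points at distance less than $1/K$ from $[0,1]^n$. Our standing assumptions are:

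1) For each $u$, the functions $f(\cdot,u)$ and $h(\cdot,u)$ are holomorphic on $\Omega$, real at real points, and bounded by $K$.
2) For each $x\in\Omega$, the functions $f(x,\cdot)$ and $h(x,\cdot)$ are $K$-Lipschitz.
3) The functions $f$ and $h$ are deterministic. The coordinates of $\xi$ are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$.

Polynomials of fixed degree with polynomially bounded coefficients satisfy 1) and 2) with $K=\mathrm{poly}(n)$. A binary variable is modeled by the equation $(x_i-\frac14)(x_i-\frac34)=0$.

The model also contains unstructured loss sequences. Suppose $f_1,f_2,\dots$ is fixed in advance, satisfies 1), and has $\sum_t\sup_\Omega|f_{t+1}-f_t|\le K$. Interpolating linearly, with $Ku$ equal to the accumulated variation, gives a family with $p=1$.

**Definition 1.** (Regular point) A point $x\in\mathbb S(u)$ is *$\kappa$-regular* if there is a set $B$ of $m$ indices, called a *basis*, such that

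$$
1/\kappa\le x_i\le1-1/\kappa\quad(i\in B),\qquad \|(\partial_Bh(x,u))^{-1}\|\le\kappa .
$$

LICQ holds at $x$ exactly when $x$ is $\kappa$-regular for some $\kappa$. If $m=0$, every point is regular.

We discretize the parameter with the grid $\{0,\eta^{16},2\eta^{16},\dots,1-\eta^{16}\}^p$, which has $\eta^{-16p}$ points. Let $\bar u$ denote $u$ rounded down to the grid, so that $\|u-\bar u\|\le\eta^{16}$.

Let $X(\bar u)$ be the set of $2K$-regular points of $\mathbb S(\bar u)$. It is compact and does not depend on $\xi$. When it is nonempty, define

$$
\bar F(\bar u):=\min_{X(\bar u)}F(\cdot,\bar u),\qquad A(\bar u,\varepsilon):=\{x\in X(\bar u):F(x,\bar u)\le\bar F(\bar u)+\varepsilon\}.
$$

Otherwise, set $A(\bar u,\varepsilon):=\emptyset$.

### B. Near-Optimal Sets for a Fixed Parameter

All randomness enters through the next lemma. It says that a near-optimal set is unlikely to be thick in many directions.

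**Lemma 1.** (Thickness) *Let $X\subseteq[0,1]^n$ be compact and nonempty, and let $\phi:X\to\mathbb R$ be continuous. Let $A$ be the set of points at which $\phi+\langle\xi,\cdot\rangle$ is within $\varepsilon$ of its minimum over $X$. Fix $\rho>0$, an index set $D$ of size $j$, and a compact set $Q\subset\mathbb R^j$. Then*

$$
\mathbb P\big[\,Q\cap\operatorname{conv}(A_D)\text{ contains a ball of radius }\rho\,\big]\le \operatorname{Vol}(Q)\Big(\frac{8\varepsilon}{\sigma\rho^2}\Big)^j .
$$

*Proof:* Condition on the coordinates of $\xi$ outside $D$. Let $V(\zeta)$ be the optimal value when $\xi_D=\zeta$, and note that $V$ is continuous on $\mathbb R^j$. Call $\zeta$ *bad* if the event in the lemma occurs, and let $y(\zeta)$ be the center of a corresponding ball.

Every $x\in A$ satisfies $V(\zeta+v)\le V(\zeta)+\varepsilon+\langle v,x_D\rangle$ for all $v$. This remains true with $x_D$ replaced by any point of $\operatorname{conv}(A_D)$. For bad $\zeta$, it follows that

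$$
V(\zeta+v)\le V(\zeta)+\varepsilon+\langle v,y(\zeta)\rangle-\rho\|v\|_2 .
$$

Hence, whenever $\|y-y(\zeta)\|_2\le\rho/2$,

$$
V(\zeta+v)-\langle y,v\rangle\le V(\zeta)+\varepsilon-\tfrac{\rho}{2}\|v\|_2 .
$$

The function $V-\langle y,\cdot\rangle$ therefore has a maximizer, and all its maximizers are within $2\varepsilon/\rho$ of $\zeta$.

Now take bad points $\zeta_1,\dots,\zeta_J$ whose pairwise Euclidean distances exceed $4\varepsilon/\rho$. By the preceding paragraph, the balls of radius $\rho/2$ around the points $y(\zeta_i)$ are disjoint. They lie in $Q$, so $J\omega_j(\rho/2)^j\le\operatorname{Vol}(Q)$, where $\omega_j$ is the volume of the unit ball.

For a maximal such family, the balls of radius $4\varepsilon/\rho$ around the $\zeta_i$ cover the bad set. Its volume is thus at most $\operatorname{Vol}(Q)(8\varepsilon/\rho^2)^j$. Since the density of $\xi_D$ is at most $\sigma^{-j}$, the claim follows. □

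A set that is not thick is nearly determined by a few coordinates.

**Lemma 2.** *Let $A\subset\mathbb R^n$ be compact and nonempty, and let $\tau>0$. Suppose that no set $\operatorname{conv}(A_D)$ with $|D|=k$ contains a ball of radius $\tau/(2n^2)$. Then there is an index set $D$ with $|D|<k$ such that*

$$
\|x-x'\|\le n\|(x-x')_D\|+\tau\qquad\forall x,x'\in A .
$$

*Proof:* See Appendix A.

**Lemma 3.** (Good event) *With probability at least $1-\delta$, the following hold at every grid point $\bar u$.*

*i) There is an index set $D$ with $|D|<k$ such that*

$$
\|x-x'\|\le n\|(x-x')_D\|+\eta^7/2\qquad\forall x,x'\in A(\bar u,\eta^{15}). \tag{3}
$$

*ii) No projection of $A(\bar u,\eta^{11})$ onto $k$ coordinates contains a cube of side $\eta^6$ lying in $Q_0:=([0,2\eta^2]\cup[1-2\eta^2,1])^k$.*

*Proof:* Fix a grid point and a set of $k$ indices, and apply Lemma 1 twice.

- With $\varepsilon=\eta^{15}$, $\rho=\eta^7/(4n^2)$ and $Q=[0,1]^k$, the probability is at most $(128n^4\eta/\sigma)^k$.
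- With $\varepsilon=\eta^{11}$, $\rho=\eta^6/2$ and $Q=Q_0$, it is at most $(128\eta/\sigma)^k$.

There are at most $n^k$ index sets. The union of all these events therefore has probability at most

$$
\eta^{-16p}\big(256n^5\eta/\sigma\big)^{20p}=\big(O^*(\eta^4)\big)^p\le\delta .
$$

Outside this union, ii) is immediate, and i) follows from Lemma 2 with $\tau=\eta^7/2$. □

### C. Memory and Target Patches

Near a regular point, the equality constraints can be eliminated.

**Lemma 4.** (Local coordinates) *There are radii $0<R_0\le R_1\le1/(4K)$, with $1/R_0=O^*(1)$, that have the following property. Let $a\in\mathbb S(u_0)$ be $2K$-regular with basis $B$, let $N$ be the complement of $B$, and let $\|u-u_0\|\le\eta$. For each complex $z$ with $\|z-a_N\|\le R_0$, exactly one point $x=\chi_u(z)$ satisfies*

$$
x_N=z,\qquad\|x_B-a_B\|\le R_1,\qquad h(x,u)=0 .
$$

*The map $\chi_u$ is holomorphic and real at real points, and $\chi_u(z)\in\mathbb S(u)$ if $z\in[0,1]^N$.*

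*Put $G_u(z):=F(\chi_u(z),u)$. For $\|z-a_N\|\le R_0/2$, the derivatives of orders $0$ to $3$ of $\chi_u$ and $G_u$ are $O^*(1)$. Those of $\chi_u-\chi_{u_0}$ and $G_u-G_{u_0}$ are $O^*(\|u-u_0\|)$.*

*Proof:* See Appendix B.

**Definition 2.** (Memory) A *memory* at a grid point $\bar u$ is a set $\mathcal M(\bar u)\subseteq A(\bar u,\eta^{15})$ with two properties. Its points are at least $\eta^7$ apart, and every point of $A(\bar u,\eta^{15}/4)$ is within $\eta^7$ of one of them. Each point is stored with a basis.

**Definition 3.** (Admissible point) Let $a\in\mathcal M(\bar u)$, and use the coordinates of Lemma 4 at $(a,\bar u)$. An index $i\in N$ is

- *pinned* if $|\partial_iG_{\bar u}(a_N)|>\eta^6$, with *pinned value* $0$ if this derivative is positive and $1$ if it is negative;
- *weak* if it is not pinned and $a_i$ is within $\eta^2$ of $\{0,1\}$;
- *free* otherwise.

Let $I$ be the set of free indices, and let $H$ be the $I\times I$ block of $\nabla^2G_{\bar u}(a_N)$. The *soft space* is spanned by the eigenvectors of $H$ with eigenvalues at most $\eta^2$.

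The point $a$ is *admissible* if it has fewer than $k$ weak indices, its soft space has dimension less than $k$, and each pinned value is within $2\eta^7$ of the corresponding coordinate of $a$.

For an admissible point, let the columns of $E_1$ and $E_2$ be orthonormal eigenbases of the soft space and of its orthogonal complement. Define an affine map $z(v,w)$, with $w=(w',w'')$, by

$$
z_i=\text{its pinned value}\ \ (i\text{ pinned}),\qquad z_i=a_i+w'_i\ \ (i\text{ weak}),\qquad z_I=a_I+E_1w''+E_2v .
$$

The dimension $d$ of $w$ satisfies $d<40p$ and $d\le n$. Put $g_u(v,w):=G_u(z(v,w))$, and define the box

$$
W_a:=\{w\in\mathbb R^d:\ \|w\|\le2n\eta^7,\ \ a_i+w'_i\in[0,1]\text{ for all weak }i\}.
$$

**Lemma 5.** (Reduction) *Let $a\in\mathcal M(\bar u)$ be admissible, and let $\|u-\bar u\|\le\eta^{16}$. For every complex $w$ with $\|w\|\le\eta^6$, the preconditioned gradient step*

$$
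v\mapsto v-(E_2^\top HE_2)^{-1}\nabla_vg_u(v,w) \tag{4}
$$

*is a $\frac12$-contraction of $\{\|v\|\le\eta^3\}$ into $\{\|v\|\le\eta^3/2\}$. Its fixed point $v_u(w)$ is holomorphic in $w$. The map*

$$
\Phi_{a,u}(w):=\chi_u\big(z(v_u(w),w)\big)
$$

*sends $W_a$ into $\mathbb S(u)$.*

*Proof:* The matrix $E_2^\top HE_2$ is diagonal with entries greater than $\eta^2$. On the stated domain, $z(v,w)-a_N=O^*(\eta^3)$, so

$$
\nabla_v^2g_u=E_2^\top HE_2+O^*(\eta^3).
$$

The derivative of (4) is therefore $O^*(\eta)$.

Free indices are not pinned, and $z(0,w)-a_N=O^*(\eta^6)$. Hence $\nabla_vg_u(0,w)=O^*(\eta^6)$, and (4) moves the origin by $O^*(\eta^4)$. This proves the contraction claim. The fixed point is a uniform limit of holomorphic iterates, and it is real for real $w$.

For $w\in W_a$, the pinned and weak coordinates lie in $[0,1]$ by construction. The free coordinates move by $O^*(\eta^3)<\eta^2$, so they also lie in $[0,1]$. Lemma 4 then gives feasibility. □

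We call $\Phi_{a,u}(W_a)$ a *target patch*. The proof shows that, for real $w$, the function $g_u(\cdot,w)$ is $\eta^2/2$-strongly convex on the real cube $\|v\|\le\eta^3$. Each slice with fixed $w$ thus has the PL property of a target set in [1], and all remaining nonconvexity is in $w$.

### D. Properties of Target Patches

**Theorem 1.** *On the event of Lemma 3, every choice of memories has the following properties.*

*i) The total number of stored points is at most $\Gamma^{O(p)}$.*

*ii) For every $u\in[0,1]^p$ and every $K$-regular global minimizer $x^*$ of (1), there are an admissible $a\in\mathcal M(\bar u)$ and a $w^*\in W_a$ such that $x^*=\Phi_{a,u}(w^*)$.*

*Proof:* By (3), the points of $\mathcal M(\bar u)$ remain at least $\eta^7/(2n)$ apart after projection onto fewer than $k$ coordinates. The total number of stored points is therefore at most $\eta^{-16p}(1+2n\eta^{-7})^k$, which proves i).

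We prove ii) in five steps. We abbreviate $\bar F(\bar u)$ to $\bar F$.

*Step 1: A stored point is close to $x^*$.* Every point of $\mathbb S(\bar u)$ within $\eta$ of $x^*$ belongs to $X(\bar u)$. Indeed, for the basis of $x^*$, the matrix $\partial_Bh$ changes by $O^*(\eta)\le1/(2K)$. Its inverse thus has norm at most $2K$, and the basic variables stay at least $1/(2K)$ from their bounds.

Lemma 4 at $(x^*,u)$ now gives a point $x^\circ\in X(\bar u)$ with $x^\circ-x^*=O^*(\eta^{16})$. In particular, $X(\bar u)$ is nonempty.

Applying Lemma 4 at a minimizer of $F(\cdot,\bar u)$ over $X(\bar u)$ gives a point of $\mathbb S(u)$ with cost $\bar F+O^*(\eta^{16})$. Since $x^*$ is globally optimal,

$$
F(x^*,u)\le\bar F+O^*(\eta^{16}). \tag{5}
$$

It follows that $x^\circ\in A(\bar u,\eta^{15}/4)$. By Definition 2, some $a\in\mathcal M(\bar u)$ satisfies $\|a-x^*\|\le2\eta^7$.

*Step 2: Transfer to the grid point.* From now on, use the coordinates at $(a,\bar u)$ and put $z^*:=x^*_N$. Uniqueness in Lemma 4 gives $\chi_u(z^*)=x^*$. Hence $z^*$ is a local minimizer of $G_u$ on $[0,1]^N$.

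Let $z\in[0,1]^N$ satisfy $\|z-z^*\|\le\eta^6$. Then $\chi_{\bar u}(z)$ is within $\eta$ of $x^*$, so it belongs to $X(\bar u)$. By (5),

$$
F(\chi_{\bar u}(z),\bar u)-\bar F\le G_u(z)-G_u(z^*)+O^*(\eta^{16}). \tag{6}
$$

We also have

$$
\nabla G_u(z^*)=\nabla G_{\bar u}(a_N)+O^*(\eta^7),\qquad\nabla^2G_u(z^*)=\nabla^2G_{\bar u}(a_N)+O^*(\eta^7). \tag{7}
$$

If $i$ is pinned, then $\partial_iG_u(z^*)$ is nonzero and has the sign of $\partial_iG_{\bar u}(a_N)$. First-order optimality forces $z_i^*$ to equal its pinned value, which is therefore within $2\eta^7$ of $a_i$. If $i$ is free, then $z_i^*$ is interior, so $\partial_iG_u(z^*)=0$.

*Step 3: There are fewer than $k$ weak indices.* Suppose that there are at least $k$, and select $k$ of them. Starting from $z^*$, move each selected coordinate away from its nearby bound by an arbitrary amount in $[0,\eta^6]$.

By (7), the corresponding partial derivatives at $z^*$ are $O^*(\eta^6)$. The value of $G_u$ therefore increases by at most $O^*(\eta^{12})$. By (6), all the resulting points $\chi_{\bar u}(z)$ lie in $A(\bar u,\eta^{11})$.

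Their projection onto the selected coordinates is a cube of side $\eta^6$. This cube lies in $Q_0$, because $\eta^2+2\eta^7+\eta^6\le2\eta^2$. This contradicts Lemma 3 ii).

*Step 4: The soft space has dimension less than $k$.* Suppose otherwise, and let $D$ be the index set in (3). Since $|D|<k$, the soft space contains a vector $e$, extended by zero outside $I$, with

$$
\|e\|=1,\qquad\big(\chi_{\bar u}'(z^*)\,e\big)_D=0 .
$$

The point $z^*+\eta^7e$ lies in $[0,1]^N$. The gradient of $G_u$ at $z^*$ vanishes on $I$, so Taylor's theorem and (7) give

$$
G_u(z^*+\eta^7e)-G_u(z^*)\le\tfrac12\eta^{14}\,e^\top He+O^*(\eta^{21})\le O^*(\eta^{16}).
$$

By (6), both $x:=\chi_{\bar u}(z^*)$ and $x':=\chi_{\bar u}(z^*+\eta^7e)$ lie in $A(\bar u,\eta^{15})$. Their nonbasic coordinates give $\|x-x'\|\ge\eta^7$, while the choice of $e$ gives $(x-x')_D=O^*(\eta^{14})$. This contradicts (3).

*Step 5: The minimizer lies in the patch.* Steps 2–4 show that $a$ is admissible. They also show that $z^*=z(v^*,w^*)$ for some $v^*,w^*$ of norm at most $2\sqrt n\,\eta^7$. Since $z^*\in[0,1]^N$, we have $w^*\in W_a$.

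Finally, $\nabla_vg_u(v^*,w^*)=0$, so $v^*$ is the fixed point of (4). Therefore $x^*=\Phi_{a,u}(w^*)$. □

Only the grid points enter the probability estimate. Steps 3 and 4 turn excessive degeneracy at *any* parameter value into thickness of a near-optimal set at a grid point. This is why $u$ may depend on $\xi$.

The theorem also gives a nonconvex, multiparameter counterpart of the shadow bounds for linear programs.

**Corollary 1.** (Few active sets) *With probability at least $1-\delta$, the $K$-regular global minimizers of (1), over all $u\in[0,1]^p$, have at most $\Gamma^{O(p)}$ distinct sets of active bounds.*

*Proof:* Within a patch, the basic and free variables are interior and the pinned variables are fixed. Each of the fewer than $k$ weak variables is either interior or at its one nearby bound. Each stored point therefore accounts for at most $2^k$ active sets. □

## III. Online Optimization with Memory

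We now turn Theorem 1 into an algorithm. An *operation* is an arithmetic operation, a comparison, or an evaluation of $f$, $h$ or their derivatives at a real point of $\Omega$.

### A. Building and Using the Memory

A *global solver* receives a grid point $\bar u$ and a finite set $\mathcal M$. It minimizes $F(\cdot,\bar u)$, up to additive error $\eta^{15}/4$, over

$$
\{x\in X(\bar u):\|x-a\|\ge\eta^7\ \ \forall a\in\mathcal M\}.
$$

It returns a point of this set with a basis, or reports that the set is empty. If all feasible points are $2K$-regular, this is problem (1) with some cubes removed. The solver needs only inverse-polynomial accuracy, regardless of the accuracy requested later.

---

**Algorithm 1** Memory Construction at a Grid Point $\bar u$

1. Set $\mathcal M=\emptyset$.
2. Call the global solver on $(\bar u,\mathcal M)$.
3. If it returns a point whose cost exceeds the first returned cost by at most $\eta^{15}/2$, add that point to $\mathcal M$ and go to line 2.
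4. Set $\mathcal M(\bar u)=\mathcal M$. For each admissible point, store its basis, its index classes and the eigendecomposition of $H$.

---

The output satisfies Definition 2. The accepted points are $\eta^7$-separated and have cost at most $\bar F(\bar u)+3\eta^{15}/4$. At termination, every remaining candidate has cost greater than $\bar F(\bar u)+\eta^{15}/4$.

Once a patch is stored, it can be searched without the solver.

**Lemma 6.** (Search in a patch) *In the setting of Lemma 5, let $\psi(w):=F(\Phi_{a,u}(w),u)$. For any integer $b\ge1$, one can find $\hat w\in W_a$ with*

$$
\psi(\hat w)\le\min_{W_a}\psi+2^{-b}
$$

*and compute $\Phi_{a,u}(\hat w)$ and $\psi(\hat w)$ to within $2^{-b}$, using $(\Gamma b)^{O(p)}$ operations.*

*Proof:* See Appendix C.

---

**Algorithm 2** Online Optimization from Memory

For $t=1,2,\dots$:

1. Observe $u_t$ and the requested number of digits $b_t\ge1$. Round $u_t$ down to $\bar u$.
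2. If $\bar u$ has not been visited before, run Algorithm 1.
3. Apply Lemma 6 with $b=b_t+2$ to each admissible $a\in\mathcal M(\bar u)$.
4. Output the candidate $\hat x_t$ with the lowest computed cost, if there is one.

---

**Theorem 2.** *With probability at least $1-\delta$ over $\xi$, Algorithm 2 has the following properties simultaneously for all infinite sequences $(u_t,b_t)$, including those that depend on $\xi$.*

*i) In total, it makes at most $\Gamma^{O(p)}$ calls to the global solver and keeps at most $\Gamma^{O(p)}$ numbers in memory.*

*ii) Outside Algorithm 1, round $t$ takes $(\Gamma b_t)^{O(p)}$ operations.*

*iii) If (1) has a $K$-regular global minimizer at $u_t$, then $\hat x_t$ is within $2^{-b_t}$ of a point $x\in\mathbb S(u_t)$ with*

$$
F(x,u_t)\le F^*(u_t)+2^{-b_t}.
$$

*Proof:* Work on the event of Lemma 3. Algorithm 1 runs at most once per grid point. Each run makes $|\mathcal M(\bar u)|+1$ calls and stores $O(n^2)$ numbers per point. Theorem 1 i) thus gives i), and together with Lemma 6 it gives ii).

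Every patch is feasible by Lemma 5. Under the hypothesis of iii), one of them contains a global minimizer by Theorem 1 ii). The search in that patch loses at most $2^{-b_t-2}$. Comparing approximate costs loses at most twice as much again. This proves iii). □

### B. Dynamic Regret

Let $m=0$, so that the feasible set is a fixed box and regularity is automatic. Play any $x_1$, and let $x_{t+1}$ be the projection of $\hat x_t$ onto the box. By Cauchy's estimates, $F(\cdot,u)$ is $M_1$-Lipschitz on the box with $M_1=O^*(1)$. Hence a choice $b_t=O(\log(\Gamma t))$ ensures

$$
F(x_{t+1},u_t)-F^*(u_t)\le\varepsilon_t:=\frac{\sigma\delta}{16nt^6}. \tag{8}
$$

**Corollary 2.** *With probability at least $1-\delta$, for every $T$ and every adaptively chosen sequence $u_t$,*

$$
\mathbf{Reg}_T^d\le2K+n+1+2K\sum_{t=2}^T\|u_t-u_{t-1}\| . \tag{9}
$$

*If the sequence is independent of $\xi$, then with probability at least $1-2\delta$, for every $T$ and any global minimizers $x_t^*$,*

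$$
\mathbf{Reg}_T^d\le2K+n+4M_1+M_1\sum_{t=2}^T\|x_t^*-x_{t-1}^*\| . \tag{10}
$$

*In both cases, the total number of global solves is at most $\Gamma^{O(p)}$.*

*Proof:* The first round contributes at most $2K+n$. By (8) and Assumption 2), round $t+1$ contributes at most $\varepsilon_t+2K\|u_{t+1}-u_t\|$. Summing gives (9).

For (10), apply Lemma 1 to each single coordinate at $u_t$, with $\varepsilon=\varepsilon_t$, $\rho=t^{-2}$ and $Q=[0,1]$. Except with probability $\delta/(2t^2)$, the $\varepsilon_t$-optimal set has diameter at most $2t^{-2}$. These probabilities sum to less than $\delta$. Outside the exceptional events, $\|x_{t+1}-x_t^*\|\le2t^{-2}$ for all $t$. Round $t+1$ then contributes at most $M_1(2t^{-2}+\|x^*_{t+1}-x_t^*\|)$, and summing gives (10). □

Inequality (10) has the form of the path-length bound in [1], but it requires neither steadiness nor a PL region. The two settings are not nested. The analysis in [1] permits arbitrary changes of the landscape, while we require perturbed analytic data with few parameters or bounded variation.

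### C. Limits of the Result

The linear dependence on $p$ in Theorem 1 cannot be improved. For $n=pq$, take

$$
f=\sum_{j=1}^p\sum_{i=1}^q(4i-2-4qu_j)\,x_{ij}.
$$

Here $K=O(n^2)$. For every $\xi$, the parameters $u\in\{0,1/q,\dots,1\}^p$ give $(q+1)^p$ distinct optimal vertices. For $p\le\sqrt n$ and constant $\sigma,\delta$, this number is $\Gamma^{\Omega(p)}$.

For $n=p$, take $f=\langle2u-\mathbf 1,x\rangle$. At $u=(\mathbf 1-\xi)/2$, the whole cube is optimal, so patches of dimension $p$ are needed.

The last result shows that both noise and memory are essential. Its second part uses a standard device from the theory of preprocessing [22].

**Proposition 1.** *The following hold for box-constrained polynomials of degree at most four with $K=\mathrm{poly}(n)$.*

*i) Approximating the optimal value to within $1/10$ remains NP-hard under any perturbation with $\|\xi\|\le1/(3n)$.*

*ii) For each $\nu$, there is a single family with $p=1$, $\xi=0$ and $n=O(\nu^3)$ with the following property. The satisfiability of any 3-CNF formula on $\nu$ variables is determined by $O(n)$ digits of $F^*(u)$, at an explicit $u$ with $O(n)$ binary digits.*

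*Proof:* Let $C_1,\dots,C_J$ list all three-literal clauses on $\nu$ variables. For $y\in[0,1]^\nu$, define $\pi_j(y):=\prod_{\ell\in C_j}(1-\ell(y))$, where each literal $\ell(y)$ is $y_i$ or $1-y_i$.

For i), sum $\pi_j$ over the clauses of a given formula. This function is multilinear, so its minimum is attained at a vertex. The minimum is zero if the formula is satisfiable and at least one otherwise. The perturbation changes it by at most $1/3$.

For ii), let $x=(s,y)\in[0,1]^{J+\nu}$ and

$$
f(x,u):=\sum_ix_i(1-x_i)+\Big(u-\sum_{j=1}^J2^{-j}s_j\Big)^2+\sum_{j=1}^Js_j\pi_j(y).
$$

Encode a formula by letting the $j$th binary digit of $u$ indicate whether $C_j$ is present. If the formula is satisfiable, the minimum is zero.

Conversely, suppose that $f(x,u)\le\gamma:=4^{-J-2}$. Then each coordinate is within $2\gamma$ of $\{0,1\}$. Since $\sqrt\gamma+2\gamma<2^{-J}$, rounding $s$ recovers the digits of $u$. A present clause violated by the rounded $y$ would contribute at least $(1-2\gamma)^4>\gamma$. The formula is therefore satisfiable. □

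By ii), a noiseless version of Theorem 2 would decide 3-SAT with polynomial advice and polynomial work. In the bit model, this would mean $\mathrm{NP}\subseteq\mathrm{P/poly}$. The same obstacle applies to bounds that are polynomial in $p$, because $n$ extra parameters can cancel the noise.

## IV. Conclusion

After one random perturbation of the linear cost, the regular global minimizers of a $p$-parameter analytic program lie in $\Gamma^{O(p)}$ patches of dimension $O(p)$. For fixed $p$, a polynomial memory therefore gives high-accuracy global solutions for all future rounds, through both jumps and degeneracies.

The guarantee concerns the perturbed problem. We have not optimized the exponents, which are large, and each global solve may still take exponential time. It remains open whether perturbing the constraints as well would remove the regularity requirement.

## Appendix

### A. Proof of Lemma 2

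Consider all integers $0\le j\le\min(k,n)$, index sets $D$ of size $j$, and $n\times j$ matrices $Y$ with columns in $A-A$. Let $Y_D$ consist of the rows of $Y$ indexed by $D$. Choose $(j,D,Y)$ to maximize

$$
\tau^{-j}|\det Y_D|,
$$

where the empty determinant equals one. The maximum is at least one, so $Y_D$ is invertible. Maximality has three consequences.

a) Exchanging a row shows, by Cramer's rule, that every entry of $YY_D^{-1}$ has absolute value at most one.

b) Deleting a row and a column shows that every entry of $Y_D^{-1}$ has absolute value at most $1/\tau$.

c) If $j<k$, we may add a column $v\in A-A$ and a row $i\notin D$. The Schur complement formula then gives $|v_i-(YY_D^{-1}v_D)_i|\le\tau$.

Suppose that $j=k$. Each column of $Y$ is the difference of the endpoints of a segment in $\operatorname{conv}(A)$. Averaging these $k$ segments shows that $\operatorname{conv}(A_D)$ contains a translate of $\frac1{2k}Y_D[-1,1]^k$. By b), this parallelotope contains a ball of radius $\tau/(2k^{3/2})\ge\tau/(2n^2)$. This contradicts the hypothesis.

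Hence $j<k$. Now a) and c) give $\|v\|\le n\|v_D\|+\tau$ for every $v\in A-A$. □

### B. Proof of Lemma 4

Within distance $1/(2K)$ of the box, Cauchy's estimates show that the derivatives of $f$ and $h$ up to order three are $O^*(1)$. They also show that these derivatives are $O^*(1)$-Lipschitz in $u$.

Put $J:=\partial_Bh(a,u_0)$ and

$$
T(y):=y-J^{-1}h\big((y,z),u\big),
$$

where $(y,z)$ has basic part $y$ and nonbasic part $z$. For $\|y-a_B\|\le R_1$ and $\|z-a_N\|\le R_0\le R_1$, we have

$$
T'(y)=O^*(R_1+\eta),\qquad T(a_B)-a_B=O^*(R_0+\eta).
$$

Choose $R_1$ and then $R_0$ as sufficiently small fixed powers of $1/\Gamma$. For large $C_0$, the two displayed quantities have norms at most $1/2$ and $R_1/4$, respectively. Thus $T$ is a $\frac12$-contraction of the polydisc of radius $R_1$ into that of radius $3R_1/4$. Its unique fixed point defines $\chi_u(z)$. The bound on $T'$ also gives $\|(\partial_Bh)^{-1}\|\le4K$ on this domain.

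The iterates starting from $a_B$ are holomorphic in $z$, are real for real $z$, and converge uniformly. The limit therefore has the same two properties. For real $z$, its basic coordinates stay in $(0,1)$, because $R_1\le1/(4K)$.

Replacing $u_0$ by $u$ changes $T$ by $O^*(\|u-u_0\|)$, and it changes the fixed point by at most twice that amount. This proves the bounds of order zero. Cauchy's estimates in $z$ give the derivative bounds. □

### C. Proof of Lemma 6

Let $q:=C_1(b+\Gamma)$ for a large absolute integer $C_1$. Rescale by writing $\tilde\psi(s):=\psi(\eta^6s)$ and $\tilde W:=\eta^{-6}W_a$. Then $\tilde\psi$ is holomorphic on the unit polydisc and bounded by $K+2n\le2\Gamma$. The box $\tilde W$ lies in the polydisc of radius $1/2$, where $\tilde\psi$ is $O^*(1)$-Lipschitz.

*Evaluation.* For real $w$, both $v_u(w)$ and $\chi_u$ are computed by $\frac12$-contractions. The gradient required in (4) is

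$$
\nabla G_u=\nabla_NF-(\partial_Nh)^\top(\partial_Bh)^{-\top}\nabla_BF .
$$

An error of at most $e$ in each step of a $\frac12$-contraction adds at most $2e$ to the final error. All other error amplification factors are polynomial in $\Gamma$. Hence $\Phi_{a,u}(w)$ and $\psi(w)$ can be evaluated to $\ell$ digits in $\mathrm{poly}(\Gamma,\ell)$ operations. If $d=0$, this completes the proof.

*Polynomial approximation.* Apply Cauchy's estimate on complex lines through the origin. It shows that the Taylor polynomial of $\tilde\psi$ of total degree $q$ has error at most $2\Gamma2^{-q}$ on $\tilde W$. This polynomial has $\binom{q+d}{d}\le\min\{(q+1)^d,4^q\}$ coefficients.

On the half polydisc, a derivative of order $|\alpha|\le q+1$ is bounded by $2\Gamma\,\alpha!\,2^{|\alpha|}\le2^{q^2}$. For $|\alpha|\le q$, approximate $\partial^\alpha\tilde\psi(0)$ by a forward difference quotient with step $\theta:=2^{-3q^2}$, using function values accurate to $\theta^{q+1}$.

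The exact quotient is an average of $\partial^\alpha\tilde\psi$ over points of $\ell^1$-norm at most $q\theta$. The total error is therefore at most

$$
q\theta\,2^{q^2}+2^q\theta\le2^{-q^2}.
$$

In $(\Gamma b)^{O(p)}$ operations, we thus obtain a polynomial $P$ of degree at most $q$ with $|P-\tilde\psi|\le3\Gamma2^{-q}$ on $\tilde W$.

*Minimization.* We use Renegar's theorem [21]: the feasibility of $j$ polynomial inequalities of degree at most $q$ in $d$ real variables can be decided in $(jq)^{O(d)}$ arithmetic operations and comparisons.

Bisection on the level gives a number $\lambda\le\min_{\tilde W}P+2^{-q}$ for which $\{P\le\lambda\}$ meets $\tilde W$. Next, halve the box $q$ times in each coordinate, always keeping a half that meets $\{P\le\lambda\}$. Altogether this takes $O(dq)$ feasibility tests, each with $2d+1$ inequalities.

Any point $\hat s$ of the final box satisfies

$$
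\tilde\psi(\hat s)\le\min_{\tilde W}\tilde\psi+O^*(2^{-q})\le\min_{\tilde W}\tilde\psi+2^{-b}.
$$

Set $\hat w:=\eta^6\hat s$, and evaluate $\Phi_{a,u}(\hat w)$ and $\psi(\hat w)$ as above. Since $d<40p$ and $d\le n$, the total cost is $(\Gamma b)^{O(p)}$. □
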